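\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Adjourning behind the Veil of Ignorance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two factions must both consent to a project, and Poisson news may reveal which of them gains from it. One faction has an incentive to delay. A deadline corrects this, but it must be tied to the individual project. I ask what can be achieved by committing only to when the committee sits, without knowing when the project will arrive. Among all calendars, including random ones with any pattern of advance notice, expected welfare at the worst arrival date is maximised by sessions of exponentially distributed length that alternate with recesses of fixed length. Periodic meetings and a permanent session are limiting cases. With equal welfare weights, there are projects for which this calendar delivers almost all the welfare of the best deadline, while every calendar announced in advance guarantees almost none. With the same weights, if the designer knows only that support lasts for at most $R$, and that delay raises the delaying faction's payoff at a proportional rate of at most $\rho$, the largest share she can guarantee is exactly $1/(1+\rho R)$.
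\end{abstract}

\section{Introduction}

A committee usually settles its calendar before it knows what business will come before it. Consider a council shared by two towns. One day, an investor offers to build a plant in the area if the towns jointly pay for a power line. The investor has not yet chosen a site, and once it does, the town that loses will refuse to pay. Both towns would gain, in expectation, from approving the line today. But the investor's silence makes one of them increasingly confident of winning, so that town prefers to wait. While it waits, the site may be announced and the agreement lost.

\citet{ginzburg} models this situation and shows that a deadline often raises welfare. That deadline has to be fitted to the project. Its author must know when the project appeared, and the committee must refuse to reconsider a lapsed proposal, even under a new name and even when everybody wants it. The council's standing orders may be unable to do either. They can, however, say when the council sits. How should such a committee's calendar be designed?

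To answer this question, I keep Ginzburg's model and let the project arrive at a date that the designer does not know. In the absence of news, faction $A$ grows pessimistic and eventually withdraws its support, while faction $B$ grows optimistic and chooses the time of approval. The designer commits to a set of dates at which votes can be held. This set can be random, need not be stationary, and can be disclosed to the members in any way over time. She maximises expected welfare at the least favourable arrival date. A recess makes $B$ afraid to wait, but it also holds up any project that arrives while the committee is away.

There are three main results. First, I find an optimal calendar for all welfare weights. It alternates between sessions, which end without notice at a constant hazard rate, and recesses of a fixed length. The recess is just long enough to kill a project that $B$ has held beyond a target age, and it never outlasts $A$'s support for a younger project. The target age solves an explicit problem in one variable. In its limiting cases the calendar becomes a permanent session or a sequence of equally spaced meetings.

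Second, the element of surprise can account for nearly all of the calendar's value. Provided that $A$'s welfare weight exceeds the cost of the project, the best calendar that is announced in advance is either permanent or periodic. With equal weights, there are projects for which it secures an arbitrarily small share of the welfare from the best deadline, while the optimal calendar secures an arbitrarily large share.

Third, the same form of calendar remains optimal when the designer knows very little about the project. Suppose that weights are equal, and that she knows only a bound $R$ on the duration of $A$'s support and a bound $\rho$ on $B$'s proportional gain per unit of delay. Then adjourning at rate $\rho$ for a time $R$ guarantees the share $1/(1+\rho R)$. No calendar guarantees more, and no announced calendar guarantees a positive share.

The results bear on two familiar arrangements.

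\paragraph{Parliamentary sessions.}
Some legislatures can be prorogued at a date that their members do not control. In the model, such a power is useful even when it is exercised at random, because a faction that could otherwise wait until the last sitting day has to settle early.

\paragraph{Summits.}
Other bodies that decide by consensus meet briefly and at regular intervals. The model gives conditions under which no calendar improves on this. It is enough that weights are equal, that the project is costly, and that $B$ does not initially expect to gain from approving it.

\subsection{Related literature}

The closest paper is \citet{ginzburg}. The payoffs, the news process and the equilibrium under a permanent session are his. He compares deadlines and minimum waiting times for a project whose starting date is known. I remove that knowledge and optimise over all calendars. Other work on collective learning, including \citet{strulovici}, \citet{chan} and \citet{zhou}, varies the voting rule and lets the committee decide at any moment.

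Several papers study how limits on timing affect agreement. \citet{dls12,dls21} design deadlines and delays for privately informed members of a committee, and \citet{simsek} study deadline effects in bargaining. \citet{fuchs} show that closing a lemons market for a time can speed up trade. In these papers the clock starts with the negotiation. Here it cannot, so a closure that disciplines one project delays another. That a risk of breakdown works like impatience is familiar from \citet{brw}.

The form of the solution is closest to results on inspections. \citet{varas} and \citet{ball} obtain periodic and constant-hazard policies, with the hazard chosen to make an incentive constraint bind. In their models, the random event monitors a hidden action. In mine it removes the opportunity to act, and the length of that removal is part of the design.

Finally, a calendar is a delegation set consisting of dates. \citet{grenadier} study the delegation of timing decisions, and \citet{kartik} study delegation to a veto player. The set here is revealed gradually and cannot depend on reports. \citet{dupuis} and \citet{dekker} solve stopping problems with random opportunities to stop, taking the process of opportunities as given. I am not aware of earlier work that chooses this process optimally for a project with an unknown arrival date.

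\section{Model}

A project arrives before factions $A$ and $B$ at a date $s\ge0$. Its \emph{age} at date $t$ is $t-s$. Approval needs the votes of both factions. It costs each of them $c>0$ and gives a benefit of $1$ to one of them, the winner. The winner is $A$ with prior probability $p$. From date $s$ on, public news identifies the winner at Poisson rate $\lambda_A$ if it is $A$, and at rate $\lambda_B$ if it is $B$, where $\lambda_A>\lambda_B\ge0$. The discount rate is $r\ge0$, and a project that is never approved pays zero. Write $a=\lambda_A+r$ and $b=\lambda_B+r$.

I assume $c<p\le1-c$, so that $c<\frac12$.\footnote{If $c<\frac12$ and $p>1-c$, faction $B$ blocks the project until the belief has fallen to $1-c$. Up to a constant factor in payoffs, this is a project with prior $1-c$ that arrives later. The solution for $p=1-c$ therefore serves for all such priors at once.} After news arrives, the loser blocks the project. Hence only plans of the form ``approve at age $x$ if there has been no news'' matter. Evaluated at arrival, such a plan gives $A$ and $B$, respectively,
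\[
u(x)=p(1-c)e^{-ax}-(1-p)ce^{-bx},\qquad
v(x)=(1-p)(1-c)e^{-bx}-pce^{-ax}.
\]
With weight $\alpha\in(0,1)$ on faction $A$, welfare is
\[
w(x)=\alpha u(x)+(1-\alpha)v(x)=p(\alpha-c)e^{-ax}+(1-p)(1-\alpha-c)e^{-bx}.
\]

A \emph{calendar} consists of a random set $M\subseteq[0,\infty)$ of dates at which the committee sits, and a filtration $(\F_t)$ that describes what the members know about it. The set is progressively measurable, so members know whether they are sitting. The calendar does not depend on $s$ or on anything the members do, and it is independent of the winner and the news. It is \emph{announced} if $\F_t=\F_0$ for all $t$. Thus an announced calendar may be drawn by lot, but it is published in full at the outset. A \emph{voting time} is a stopping time that belongs to $M$ whenever it is finite.

As in \citet{ginzburg}, each faction votes as if it were pivotal. The function $u$ is strictly decreasing until it reaches zero at age
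\[
\ell=\frac{1}{a-b}\ln\frac{p(1-c)}{(1-p)c},
\]
and it is negative afterwards. Under any calendar, therefore, $A$ supports the project up to age $\ell$ and opposes it later. I say that the project \emph{expires} after age $\ell$. Let $V$ and $W$ equal $v$ and $w$ on $[0,\ell]$, and zero on $(\ell,\infty]$.

Faction $B$ is left with a stopping problem. An \emph{outcome} assigns to each $s$ a voting time $\tau_s$, with $\tau_s-s\in[0,\ell]\cup\{\infty\}$, that maximises $\E V(\tau-s)$ over voting times $\tau\ge s$. Expected welfare is then
\[
\Omega(s)=\E W(\tau_s-s).
\]
The designer chooses among calendars that have an outcome. She maximises the \emph{guarantee} $\inf_s\Omega(s)$.\footnote{If a calendar has several outcomes, I take the supremum over them. This makes the upper bounds stronger. Under the calendars shown to be optimal below, each $\tau_s$ is almost surely unique.}

\section{Results}

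\subsection{Equilibrium}

Faction $B$'s payoff $v$ is positive and strictly log-concave on $(0,\infty)$. Let $m$ be its maximiser on $[0,\ell]$. Under the \emph{permanent session} $M=[0,\infty)$, the project is approved at age $m$. This is Ginzburg's equilibrium. We have $m=\ell$ if and only if
\[
c\ge\bar c:=\frac{\sqrt b}{\sqrt a+\sqrt b}.
\]
If $m=0$, both factions want immediate approval and the permanent session is optimal. Except in Section~\ref{sec:robust}, I therefore assume $m>0$.

For $h,R>0$, let $S(h,R)$ be the following calendar. Sessions have independent exponential lengths with mean $h$, and each is followed by a recess of length $R$. A session ends without notice: it contains its first instant but not its last, and members observe only the past and present. The calendar starts in its steady state. At any given date, the committee is thus sitting with probability $h/(h+R)$, and otherwise the remaining recess is uniform on $(0,R)$. Let $S(0,R)$ be the \emph{periodic} calendar, with meetings of a single instant spaced $R$ apart and a uniformly drawn, announced first date.

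At an age $z<m$, delay raises $B$'s payoff at the proportional rate $v'(z)/v(z)$. Adjournment at the same rate offsets this gain. Accordingly, define
\[
h(z)=\frac{v(z)}{v'(z)},\qquad C(z)=S\big(h(z),\ell-z\big)\qquad\text{for }z\in[0,m),
\]
and let $C(m)$ be the permanent session. I call $z$ the \emph{target age}.

\begin{lem}\label{lem:eq}
Under $C(z)$, absent news, the project is approved at the first date in $M$ at which its age is at least $z$. It never expires. For every arrival date, expected welfare equals
\[
G(z)=\frac{h(z)w(z)+\int_z^\ell w(x)\,dx}{h(z)+\ell-z}\quad\text{if }z<m,\qquad G(m)=w(m).
\]
The function $G$ is continuous on $[0,m]$.
\end{lem}

A project that is younger than $z$ when a session ends is still alive when the next one opens. A project that is older than $z$ is not. The recess thus threatens $B$ with losing the project, but at the equilibrium it only causes delay.

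\subsection{The optimal calendar}

The designer has many other options. She could vary the length of recesses, give noisy warnings, or let the risk of adjournment depend on the past. The next lemma bounds what all of these achieve. For a number $\gamma$, let
\[
\Psi_\gamma(x)=\int_0^{\min\{x,\ell\}}\big(w(y)-\gamma\big)\,dy,\qquad x\in[0,\infty].
\]

\begin{lem}\label{lem:bound}
Let $\gamma\ge w(\ell)$. Suppose that for every $x\in[0,\ell]$ and every random variable $Y$ with values in $[x,\infty]$,
\begin{equation}\label{eq:C}
\E V(Y)\le V(x)\quad\Longrightarrow\quad \E\Psi_\gamma(Y)\le\Psi_\gamma(x).
\end{equation}
Then every outcome of every calendar satisfies $\inf_s\Omega(s)\le\gamma$. If $\Omega$ is measurable, it also satisfies $\limsup_{T\to\infty}\frac1T\int_0^T\Omega(s)\,ds\le\gamma$. If \eqref{eq:C} is assumed only for non-random $Y$, the same conclusions hold for announced calendars.
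\end{lem}

The idea is to compare two nearby arrival dates. Faction $B$ could hold the earlier project until the time at which it would approve the later one. It does not gain from doing so, which is the premise of \eqref{eq:C}. The conclusion of \eqref{eq:C} then implies that welfare above $\gamma$ must be matched by a fall in $\E\Psi_\gamma(\tau_s-s)$ as $s$ increases. This quantity is bounded, so it cannot keep falling at a positive rate.

Condition \eqref{eq:C} turns out to hold when $\gamma$ is the maximum of $G$. This gives the first main result.

\begin{prop}\label{pr:main}
Let $z^*$ maximise $G$ on $[0,m]$, and let $g=G(z^*)$. Then $C(z^*)$ has guarantee $g$, and no calendar has a higher guarantee.
\end{prop}

By the second bound in Lemma~\ref{lem:bound}, $C(z^*)$ also maximises long-run average welfare. It is therefore also optimal for a committee that faces a steady flow of such projects and decides each one separately.

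The choice of target age reflects a tradeoff. A low target speeds up the projects that reach it during a session. But it requires frequent and long recesses, which hold up the others. To describe the solution, suppose that $\alpha>c$, as is the case with equal weights. Then $w$ is strictly decreasing on $[0,\ell]$, and the best deadline fitted to the project forces immediate approval and yields $w(0)$. Define
\[
\kappa=\frac{\alpha(1-2c)}{(a-b)c(1-c)},\qquad \Gamma(z)=w(z)-\frac{w'(z)v'(z)}{v''(z)}.
\]

\begin{prop}\label{pr:shape}
Suppose $\alpha>c$.
\begin{enumerate}
\item[(i)] The permanent session is optimal if and only if $\int_m^\ell\big(w(m)-w(x)\big)dx\ge\kappa v(m)$.
\item[(ii)] The calendar $C(0)$ is optimal if and only if $G(0)\ge\Gamma(0)$.
\item[(iii)] In all other cases $z^*\in(0,m)$, and $G(z^*)=\Gamma(z^*)$.
\end{enumerate}
\end{prop}

A permanent session is optimal only when $A$'s support outlasts $B$'s preferred age by a wide margin. A recess must then be very long to pose a threat. By contrast, the condition in (i) always fails when $c\ge\bar c$. This is the range in which Ginzburg finds that costlier projects are approved more often. With equal weights, the solution in that range is fully explicit.

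\begin{cor}\label{cor:explicit}
If $\alpha=\frac12$ and $c\ge\bar c$, it is optimal to have recesses of length $\ell$ and sessions of mean length
\[
h(0)=\frac{1-c-p}{apc-b(1-p)(1-c)}.
\]
If in addition $p=1-c$, it is optimal to meet once every $\ell$ units of time.
\end{cor}

\subsection{Announced calendars}

Many committees publish their sitting dates. Faction $B$ then knows when its last opportunity comes, and it can wait for that date without risking expiry. Let $\bar w=\frac1\ell\int_0^\ell w(x)\,dx$.

\begin{prop}\label{pr:announced}
Suppose $\alpha>c$. The highest guarantee of an announced calendar is $g_0=\max\{w(m),\bar w\}$. It is attained by the permanent session or by $S(0,\ell)$. If $p<1-c$ and the condition in Proposition~\ref{pr:shape}(i) fails, then $g_0<g$.
\end{prop}

Thus, when both factions initially expect to gain from the project, a committee that benefits from having recesses also benefits from not announcing them. Table~\ref{tab} illustrates the magnitudes for the parameters of Ginzburg's Figure~1.

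\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
$c$ & Permanent session & Best announced calendar & Optimal calendar\\
\hline
0.25 & 0.44 & 0.65 & 0.80\\
0.30 & 0.49 & 0.69 & 0.79\\
0.40 & 0.60 & 0.77 & 0.77\\
\hline
\end{tabular}
\caption{Guarantee as a share of $w(0)$, for $\alpha=\frac12$, $r=1$, $\lambda_A=35$, $\lambda_B=3$ and $p=0.6$.}\label{tab}
\end{table}

\subsection{Unknown projects}\label{sec:robust}

So far the designer has known everything about the project except its arrival date. Suppose now that she knows only two numbers $\rho,R>0$ such that
\begin{equation}\label{eq:class}
\ell\le R\qquad\text{and}\qquad v'(0)\le\rho\,v(0).
\end{equation}
She regards as possible all parameters $(p,c,\lambda_A,\lambda_B,r)$ of the model that satisfy \eqref{eq:class}. A calendar \emph{guarantees the share} $q$ if its guarantee is at least $q\,w(0)$ for each of them.

\begin{prop}\label{pr:robust}
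Suppose $\alpha=\frac12$. The calendar $S(1/\rho,R)$ guarantees the share $1/(1+\rho R)$. No calendar guarantees a larger share, and no announced calendar guarantees a positive share.
\end{prop}

Under this calendar, any project that arrives during a session is approved at once, and $1/(1+\rho R)$ is the fraction of time spent in session. The hardest projects are those for which delay brings $B$ a modest gain but destroys $A$'s payoff very quickly. An announced calendar cannot get them approved promptly at most arrival dates. When $B$'s gain is small, a small risk of adjournment can.

\begin{cor}\label{cor:gap}
Suppose $\alpha=\frac12$. For every $\varepsilon>0$ there is a project with $g\ge(1-\varepsilon)w(0)$ and $g_0\le\varepsilon w(0)$.
\end{cor}

\subsection{The role of Poisson news}

Lemma~\ref{lem:bound} does not rely on exponential payoffs. Suppose that, when $\theta$ is the winner, the probability of no news by age $x$ is a positive, continuously differentiable function $N_\theta(x)$. Define $u$, $v$ and $w$ with $e^{-rx}N_A(x)$ and $e^{-rx}N_B(x)$ in place of $e^{-ax}$ and $e^{-bx}$. Assume that $N_A/N_B$ is strictly decreasing and that $u$ reaches zero at a finite age $\ell$. Faction $A$ then behaves as before.

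Call a calendar a \emph{two-gap} calendar if its meetings form a stationary renewal process whose gaps take at most two values, and members get no advance notice of the next gap.

\begin{prop}\label{pr:general}
In this setting, suppose that $\alpha=\frac12$ and that $v$ is strictly log-concave on $(0,\ell]$. Then the supremum of the guarantee over all calendars equals its supremum over two-gap calendars.
\end{prop}

It is therefore enough to toss a biased coin after each meeting, choosing between a short break and a long one. Proposition~\ref{pr:main} shows that under Poisson news the short break can be taken to vanish, so that consecutive meetings merge into a session.

\section{Discussion and Conclusions}

A committee that cannot set a deadline for each project can recover part of the benefit, and sometimes almost all of it, by choosing when to sit. In the two-faction model with Poisson news, two numbers describe an optimal calendar: the rate of adjournment and the length of the recess.

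The results require commitment. Both factions would like to be recalled when a project is waiting during a recess, and the calendar works only if they cannot be. The analysis also excludes procedures that respond to the members' reports. If a faction could call a vote that is final for the project concerned, it could reproduce the fitted deadline. I have not solved the problem for beliefs that move in both directions, or for a designer with a prior over several kinds of project.

\section*{Appendix}

\paragraph{Preliminaries.}
For $x>0$, $\ln v(x)=-bx+\ln\big((1-p)(1-c)-pce^{-(a-b)x}\big)$ is strictly concave, and $v(0)=1-c-p\ge0$. Hence, for $x\in[0,\ell]$, $d>0$ and $y\in(0,\infty]$,
\begin{equation}\label{eq:lc}
V(x)V(x+d+y)\le V(x+d)V(x+y),\quad\text{strictly if }x+d+y\le\ell.
\end{equation}
Since $m>0$, we have $v'>0$ on $[0,m)$ and $v'(m)\ge0$. Also $v'(m)=0$ unless $m=\ell$.

The functions $v$ and $v'$ span the same space as $e^{-ax}$ and $e^{-bx}$, so $w$ is a linear combination of them. Let $x_0\le0$ be the zero of $v$, and let $J=pce^{-ax_0}$. Then $v'(x_0)=(a-b)J$ and $w(x_0)=\alpha u(x_0)=\alpha J(1-2c)/(c(1-c))$. The coefficient of $v'$ is therefore $\kappa$, and for some constant $\eta$,
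\begin{equation}\label{eq:dec}
w=\kappa v'+\eta v .
\end{equation}

For any $\gamma\ge w(m)$, two facts follow.
\begin{enumerate}
\item[(a)] \emph{$\Psi_\gamma$ is nonincreasing on $[m,\infty]$.} Both $u$ and $v$ decrease on $[m,\ell]$, so $w\le w(m)\le\gamma$ there.
\item[(b)] \emph{$\Psi_\gamma-\kappa v$ is nonincreasing on $[0,\ell]$.} Its derivative is $\eta v-\gamma$. This is negative if $\eta\le0$. If $\eta>0$, then $\eta v\le\eta v(m)=w(m)-\kappa v'(m)\le\gamma$.
\end{enumerate}

\paragraph{Proof of Lemma \ref{lem:eq}.}
The case $z=m$ is immediate. If $h(z)=0$, then $z=0$ and the calendar is $S(0,\ell)$. Almost surely there is exactly one meeting before expiry, at an age uniform on $(0,\ell)$. Faction $B$ approves at that meeting, and welfare is $\bar w=G(0)$.

Now let $z<m$ and $h(z)>0$, and put $\rho=1/h(z)$. Strict log-concavity gives
\[
v(x)<v(z)e^{-\rho(z-x)}\ \text{ for }0\le x<z,\qquad v(y)<v(x)e^{\rho(y-x)}\ \text{ for }z\le x<y.
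\]
Let $\tau^*$ be the first date in $M$ at or after $s+z$. A recess lasts $\ell-z$, so $\tau^*\le s+\ell$. Take any voting time $\tau\ge s$.

On $\{\tau<\tau^*\}$, the age $x=\tau-s$ is below $z$. Given $\F_\tau$, the current session continues beyond $s+z$ with probability $e^{-\rho(z-x)}$. Hence $\E[V(\tau^*-s)\mid\F_\tau]\ge v(z)e^{-\rho(z-x)}>v(x)$.

On $\{\tau>\tau^*\}$, let $x=\tau^*-s$, and let $\zeta>\tau^*$ be the end of the session that contains $\tau^*$. The next session opens at $\zeta+\ell-z>s+\ell$. Therefore
\[
V(\tau-s)\le v(x)\,e^{\rho(\tau-\tau^*)}\mathbf 1\{\tau<\zeta\},
\]
with strict inequality when $\tau<\zeta$. From $\tau^*$ on, $e^{\rho(t-\tau^*)}\mathbf 1\{t<\zeta\}$ is a nonnegative martingale that starts at one. Optional stopping, together with $v(x)>0$, gives $\E[V(\tau-s)\mid\F_{\tau^*}]<v(x)$.

Thus $\tau^*$ is the almost surely unique optimum. The age $\tau^*-s$ equals $z$ with probability $h(z)/(h(z)+\ell-z)$, and is otherwise uniform on $(z,\ell)$. This gives $G(z)$. Finally,
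\[
G(z)=\frac{v(z)w(z)+v'(z)\int_z^\ell w(x)\,dx}{v(z)+v'(z)(\ell-z)}.
\]
The denominator is positive on $[0,m]$. At $z=m$ the expression equals $w(m)$, because $v'(m)=0$ or $m=\ell$. So $G$ is continuous.\qed

\paragraph{Proof of Lemma \ref{lem:bound}.}
Write $\Psi=\Psi_\gamma$. Fix an outcome and two arrival dates $s$ and $s'=s+d$, where $d>0$. Let $\sigma=\min\{\tau_s,\tau_{s'}\}$. Replacing one of these two voting times by the other on an event in $\F_\sigma$ gives another voting time. The optimality comparisons below therefore hold conditionally on $\F_\sigma$.

\subparagraph{Step 1: the event $E=\{\tau_{s'}<\tau_s,\ \tau_{s'}\le s+\ell\}$ is null.}
On $E$, put $x=\tau_{s'}-s'$ and $y=\tau_s-\tau_{s'}\in(0,\infty]$. The earlier project could be approved at $\tau_{s'}$, and the later project could be held until $\tau_s$. Hence, almost surely on $E$,
\[
0<V(x+d)\le\E[V(x+d+y)\mid\F_\sigma],\qquad \E[V(x+y)\mid\F_\sigma]\le V(x).
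\]
The first inequality implies that $x+d+y\le\ell$ with positive conditional probability. By \eqref{eq:lc},
\begin{align*}
V(x)V(x+d)&\le V(x)\,\E[V(x+d+y)\mid\F_\sigma]\\
&<V(x+d)\,\E[V(x+y)\mid\F_\sigma]\le V(x+d)V(x).
\end{align*}
This is a contradiction unless $E$ is null.

\subparagraph{Step 2: $\E\Psi(\tau_{s'}-s)\le\E\Psi(\tau_s-s)$.}
Consider the event $\{\tau_s\le\tau_{s'},\ \tau_s<\infty\}\in\F_\sigma$. On it, optimality of $\tau_s$ gives $\E[V(\tau_{s'}-s)\mid\F_\sigma]\le V(\tau_s-s)$. Apply \eqref{eq:C} with $x=\tau_s-s$ to the conditional law of $Y=\tau_{s'}-s$. This yields
\[
\E[\Psi(\tau_{s'}-s)\mid\F_\sigma]\le\Psi(\tau_s-s).
\]
If the calendar is announced, the conditional law is degenerate, so only non-random $Y$ are needed. Outside this event, either both times are infinite or, by Step 1, $s+\ell<\tau_{s'}<\tau_s$ almost surely. In both cases $\Psi(\tau_{s'}-s)=\Psi(\tau_s-s)=\Psi(\ell)$.

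\subparagraph{Step 3: summing over arrival dates.}
Let $L$ be a Lipschitz constant of $w$ on $[0,\ell]$. The derivative of $\Psi$ is $w-\gamma$ below $\ell$, and it is $0\ge w(\ell)-\gamma$ above $\ell$. Also $\gamma\ge0$. Hence, for every $x\in[0,\ell]\cup\{\infty\}$,
\[
\Psi(x+d)-\Psi(x)\ge d\big(W(x)-\gamma\big)-Ld^2 .
\]
Put $x=\tau_{s'}-s'$, take expectations, and use Step 2. With $\Phi(s)=\E\Psi(\tau_s-s)$, we obtain
\[
d\big(\Omega(s+d)-\gamma\big)\le\Phi(s)-\Phi(s+d)+Ld^2 .
\]
Adding $n$ consecutive inequalities gives
\begin{equation}\label{eq:sum}
d\sum_{j=1}^n\big(\Omega(s+jd)-\gamma\big)\le2\sup|\Psi|+Lnd^2 .
\end{equation}
Divide by $nd$, and let $n\to\infty$ and then $d\to0$. This shows that $\inf_s\Omega(s)\le\gamma$. If $\Omega$ is measurable, average \eqref{eq:sum} over $s\in[0,d)$, set $d=T/(n+1)$, and let $n\to\infty$. This gives $\int_0^T(\Omega(s)-\gamma)\,ds\le2\sup|\Psi|$ for every $T$.\qed

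\paragraph{Proof of Proposition \ref{pr:main}.}
By Lemma~\ref{lem:eq}, $C(z^*)$ has guarantee $g$. Since $g\ge w(m)\ge w(\ell)$, it remains to verify \eqref{eq:C} for $\Psi=\Psi_g$.

If $x\ge m$, it follows from (a). If $v(x)=0$, then $x=0$, and the premise forces $Y\in\{0\}\cup(\ell,\infty]$ almost surely. The conclusion then follows from $\Psi(\ell)=\ell(G(0)-g)\le0=\Psi(0)$.

Now let $x<m$ and $v(x)>0$. For $y\in[x,m]$ define
\[
Q(y)=\frac{\Psi(y)-\Psi(\ell)}{v(y)}.
\]
For $y<m$,
\begin{align*}
v(y)^2Q'(y)&=v(y)\big(w(y)-g\big)+v'(y)\int_y^\ell\big(w(t)-g\big)\,dt\\
&=v'(y)\big(h(y)+\ell-y\big)\big(G(y)-g\big)\le0 .
\end{align*}
So $Q$ is nonincreasing, and $Q(x)\ge Q(m)\ge0$ by (a). Put $\mu=\min\{\kappa,Q(x)\}\ge0$. I claim that
\begin{equation}\label{eq:mult}
\Psi(y)-\Psi(x)\le\mu\big(V(y)-V(x)\big)\qquad\text{for all }y\in[x,\infty].
\end{equation}
Taking expectations in \eqref{eq:mult} gives \eqref{eq:C}. There are three cases.

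\subparagraph{Case 1: $y>\ell$.}
The left-hand side is $-Q(x)v(x)$, which is at most $-\mu v(x)$.

\subparagraph{Case 2: $y\le\ell$ and $v(y)\le v(x)$.}
By (b), the left-hand side is at most $\kappa(v(y)-v(x))$. This is at most $\mu(v(y)-v(x))$, because $\mu\le\kappa$.

\subparagraph{Case 3: $y\le\ell$ and $v(y)>v(x)$.}
By (b), the inequality holds with $\kappa$ in place of $\mu$. It remains to prove it with $Q(x)$ in place of $\mu$. Let $\hat y\in(x,m]$ satisfy $v(\hat y)=v(y)$. Then $\hat y\le y$, so (b) gives $\Psi(y)\le\Psi(\hat y)$. Since $Q$ is nonincreasing,
\[
\Psi(y)-\Psi(x)\le Q(\hat y)v(\hat y)-Q(x)v(x)\le Q(x)\big(v(y)-v(x)\big).
\]
This proves \eqref{eq:mult}.\qed

\paragraph{Proof of Proposition \ref{pr:shape}.}
We have $v''=-(a+b)v'-abv$. This is negative on $[0,m]$, since $v'(m)=0$ is possible only when $b>0$. Hence $h'-1=-vv''/(v')^2>0$ on $(0,m)$. Differentiating $G$ gives
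\begin{equation}\label{eq:ode}
G'(z)=k(z)\big(\Gamma(z)-G(z)\big),\qquad k(z)=\frac{h'(z)-1}{h(z)+\ell-z}.
\end{equation}
By \eqref{eq:dec},
\[
\Gamma(z)=\eta\,\frac{v'(z)^2-v(z)v''(z)}{-v''(z)}=\frac{\eta\,p(1-p)c(1-c)(a-b)^2}{-v''(z)e^{(a+b)z}}.
\]
The last denominator is positive, and its derivative is $ab\,v'(z)e^{(a+b)z}\ge0$. So $\Gamma$ is nonincreasing on $[0,m]$ if $\eta>0$, and $\Gamma\le0$ if $\eta\le0$.

\emph{Part (i).} If $m=\ell$, the stated inequality fails. The permanent session is also not optimal, since $w$ is strictly decreasing and so $G(0)>w(\ell)$.

If $m<\ell$, then $v'(m)=0$. Hence $\eta=w(m)/v(m)>0$, and $\Gamma\ge\Gamma(m)=w(m)$ on $[0,m]$. For $z<m$, the difference $G(z)-w(m)$ has the sign of
\[
H(z)=h(z)\big(w(z)-w(m)\big)+\int_z^\ell\big(w(x)-w(m)\big)\,dx .
\]
We have $H'=(h'-1)(\Gamma-w(m))\ge0$. So $m$ maximises $G$ if and only if $\lim_{z\uparrow m}H(z)\le0$. By l'H\^opital's rule and \eqref{eq:dec}, the first term of $H$ tends to $v(m)w'(m)/v''(m)=\kappa v(m)$. This gives the stated inequality.

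\emph{Part (ii).} If $G(0)<\Gamma(0)$, then \eqref{eq:ode} shows that $G$ is strictly increasing near zero. Suppose $G(0)\ge\Gamma(0)$. If $\eta\le0$, then $G>0\ge\Gamma$ throughout. If $\eta>0$, then $(G-\Gamma)'\ge-k\,(G-\Gamma)$, so $(G(z)-\Gamma(z))\exp\int_0^zk$ is nondecreasing and again $G\ge\Gamma$ on $[0,m)$. In both cases $G$ is nonincreasing by \eqref{eq:ode}.

\emph{Part (iii).} Neither endpoint maximises $G$, so $G'(z^*)=0$. Now use \eqref{eq:ode}.\qed

\paragraph{Proof of Corollary \ref{cor:explicit}.}
First let $p=1-c$, and put $K=(1-c)/c>1$. Up to a positive factor, $w(x)=Ke^{-ax}+e^{-bx}$. Also $\ell=2\ln K/(a-b)$. The condition $c\ge\bar c$ means that $a\ge K^2b$, so $b\ell/2\le\ln K/(K^2-1)\le\frac12$. Since $h(0)=0$ and $w$ is convex,
\[
G(0)=\bar w\ge w(\ell/2)=2e^{-b\ell/2}\ge2e^{-1/2}>1.21 .
\]
Since $v(0)=0$, we have $v''(0)=-(a+b)v'(0)$. Hence
\[
\Gamma(0)=w(0)+\frac{w'(0)}{a+b}=1+\frac{b(K-1)}{a+b}\le1+\frac{K-1}{K^2+1}\le\frac{1+\sqrt2}{2}<1.21 .
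\]
By the proof of Proposition~\ref{pr:shape}(ii), $G$ is nonincreasing.

For $p<1-c$, let $d$ be the time that the belief takes to fall from $1-c$ to $p$ without news. The payoffs at age $x$ are a fixed positive multiple of the payoffs at age $x+d$ under the prior $1-c$. The same is then true of $G$, which is again nonincreasing. Thus $z=0$ is optimal.\qed

\paragraph{Proof of Proposition \ref{pr:announced}.}
The permanent session yields $w(m)$. The calendar $S(0,\ell)$ yields $\bar w$, by the argument at the start of the proof of Lemma~\ref{lem:eq}.

For the upper bound, apply Lemma~\ref{lem:bound} with $\gamma=g_0$. Take a non-random $y\ge x$ with $V(y)\le V(x)$. If $y\le\ell$, then (b) gives $\Psi_\gamma(y)\le\Psi_\gamma(x)$. If $y>\ell$, then
\[
\Psi_\gamma(y)-\Psi_\gamma(x)=\int_x^\ell\big(w(t)-g_0\big)\,dt\le(\ell-x)(\bar w-g_0)\le0,
\]
because $w$ is decreasing.

Finally, if $p<1-c$, then $h(0)>0$, so $g\ge G(0)>\bar w$. If the condition in Proposition~\ref{pr:shape}(i) fails, then also $g>w(m)$.\qed

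\paragraph{Proof of Proposition \ref{pr:robust}.}
Take a project that satisfies \eqref{eq:class}. Then $v(0)>0$, because $v(0)=0$ would imply $v'(0)>0$. By strict log-concavity, $v(y)<v(x)e^{\rho(y-x)}$ for all $0\le x<y$. Under $S(1/\rho,R)$, a recess that begins after $s$ ends after $s+\ell$. The martingale argument in the proof of Lemma~\ref{lem:eq} therefore shows that $B$ approves at the first date in $M\cap[s,s+\ell]$, if there is one. This date is $s$ with probability $1/(1+\rho R)$. Since $W\ge0$, the calendar guarantees that share.

For the upper bounds, let $r=\lambda_B=0$ and $\lambda_A=a$. Define $p$ and $c$ by
\begin{equation}\label{eq:hard}
\frac{p}{1-p}\cdot\frac{c}{1-c}=\frac{\rho}{a+\rho},\qquad \frac{p}{1-p}\cdot\frac{1-c}{c}=e^{aR}.
\end{equation}
Then $c<p<1-c$ and $\ell=R$. The function $v$ is proportional to $a+\rho-\rho e^{-ax}$, so $m=R$ and $v'(0)=\rho v(0)$. Thus \eqref{eq:class} holds. Multiplying the two equations in \eqref{eq:hard} shows that $p\to1$ as $a\to\infty$. Since $w(x)/w(0)=pe^{-ax}+1-p$, both $w(m)/w(0)$ and $\bar w/w(0)$ tend to zero. By Proposition~\ref{pr:announced}, $g_0/w(0)\to0$. Since $\bar c=0$, Corollary~\ref{cor:explicit} gives
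\[
\frac{g}{w(0)}=\frac{1/\rho+R\,\bar w/w(0)}{1/\rho+R}\longrightarrow\frac1{1+\rho R}.
\]
Both upper bounds follow.\qed

\paragraph{Proof of Corollary \ref{cor:gap}.}
Choose $\rho R\le\varepsilon$, and take the project \eqref{eq:hard} with $a$ sufficiently large.\qed

\paragraph{Proof of Proposition \ref{pr:general}.}
Here $w(x)=(\frac12-c)e^{-rx}\big(pN_A(x)+(1-p)N_B(x)\big)$ is positive, nonincreasing and Lipschitz on $[0,\ell]$, and \eqref{eq:lc} holds. The proof of Lemma~\ref{lem:bound} therefore applies. Let $\gamma$ be the supremum of the guarantee over two-gap calendars. Meeting every $\ell$ units of time shows that $\gamma\ge\bar w\ge w(\ell)$. It remains to verify \eqref{eq:C} for $\Psi=\Psi_\gamma$.

Let $\E V(Y)\le V(x)$, and fix $\varepsilon>0$. If $Y=x$ almost surely, there is nothing to prove. Otherwise we may condition on $Y>x$, which affects neither inequality in \eqref{eq:C}. We may also replace all values above $\ell$ by $\ell+\varepsilon$. I show that $\E\Psi(Y)-\Psi(x)\le\gamma\varepsilon$.

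By Carath\'eodory's theorem, the point $(\E V(Y),\E\Psi(Y))$ lies in a possibly degenerate triangle with vertices of the form $(V(y),\Psi(y))$, where $y\in(x,\ell]\cup\{\ell+\varepsilon\}$. Moving it vertically up to the boundary preserves the first coordinate and weakly raises the second. So it suffices to treat $Y$ with at most two values.

Consider the two-gap calendar whose gaps are distributed as $Y-x$. For every $x'\ge x$,
\[
\E V(x'+Y-x)\le V(x').
\]
If $V(x)>0$, this follows from \eqref{eq:lc} and $\E V(Y)\le V(x)$. If $V(x)=0$, then $Y>\ell$ and the left-hand side is zero. Let $\tau^\circ$ be the first meeting at age $x$ or above. From $\tau^\circ$ on, $B$'s payoff at successive meetings is thus a supermartingale. An optimal voting time exists, because the number of meetings before expiry is bounded, and its minimum with $\tau^\circ$ is then optimal too.

By stationarity, $\tau^\circ-s$ has density $\Pr(Y>y)/\E(Y-x)$ at $y>x$. Since $W$ is nonincreasing,
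\[
\gamma\ge\E W(\tau^\circ-s)=\frac{\E\int_x^{\min\{Y,\ell\}}w(y)\,dy}{\E(Y-x)}.
\]
Rearranging gives $\E\Psi(Y)-\Psi(x)\le\gamma\,\E\big(Y-\min\{Y,\ell\}\big)\le\gamma\varepsilon$. Since $\varepsilon$ was arbitrary, \eqref{eq:C} holds.\qed

\end{document}
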